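# Sharp Capacity of Oscillator Neural Networks for Sparse Phase Patterns with Several Activity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the oscillator network of Nomura and Aoyagi when random phase patterns with a fixed number of activity levels $a_l$ are stored at loads $\alpha_l$, and the threshold takes the value $H_l$ at activity $a_l$. We let the network size tend to infinity, and then take small activities and large loads. In this regime we prove that the capacity region, optimized over all coupling matrices without self-couplings, has the boundary
$$\Big(\sum_l\alpha_lH_l^2\Big)\max_l\frac{a_l\ln\alpha_l}{H_l^2}=1 .$$
Inside it, all patterns can be made exact fixed points. Outside it, no matrix reproduces the sets of firing neurons in one update, even approximately. With a fixed threshold and fixed proportions of the levels, every pattern therefore costs as much as the densest one, and for some mixtures a binary network stores arbitrarily many times more patterns. We remove this loss with a weighted Hebb rule and an activity-dependent threshold. In the sparse limit they give retrieval for all times, with small errors, up to the optimal bound $\sum_l\alpha_la_l\ln(1/a_l)=1$.

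## 1. Introduction

A memory can be represented both by which neurons fire and by when they fire. Aoyagi and Nomura [1,2] introduced a network that combines the two codes. A neuron is silent when the modulus of its local field is below a threshold, and otherwise it fires with the phase of that field. Using statistical neurodynamics and simulations, they found that the capacity $\alpha_c(a)$ grows like $1/(a\ln(1/a))$ at small activity $a$, as it does for binary neurons [3,4].

Different memories need not involve the same number of neurons. In [2], $\alpha_1N$ patterns of activity $a_1$ were stored together with $\alpha_2N$ patterns of activity $a_2>a_1$, and this ability was singled out as an advantage over binary networks. However, according to the equations of [2], both classes are recalled only if $\alpha_1+\alpha_2<\alpha_c(a_2)$. A sparse pattern is thus as expensive as a dense one, although its firing set contains less information. Is this loss caused by the learning rule or by the neuron?

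Earlier work does not decide the question. Frady and Sommer [5] studied the same network with a threshold proportional to the activity, and measured its capacity numerically for one level at a time. Binary networks with mixed levels have been studied with the threshold selecting which class is recalled [6,7]. Gardner's optimization over couplings [4], made rigorous for unbiased patterns in [8], concerns binary neurons and one level. The self-controlled threshold of Dominguez and Bollé [9], which was adopted in [2], is also tuned to one level. We know of no published capacity bound over all couplings for this oscillator network.

In this paper we determine the capacity region for every continuous dependence of the threshold on the activity, for a fixed number of levels with small activities and large loads (Theorems 1 and 2). The ratios of the activities are unrestricted. The loss turns out to be caused by the neuron. At a fixed threshold and fixed proportions of the levels, no learning rule improves on that of [2] to leading order. By this measure the comparison with binary networks is even reversed, once two classes of equal entropy have $a_2/a_1>3$. Changing the threshold and the Hebbian weights together gains an unbounded factor and is asymptotically optimal (Theorem 3).

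The next section defines the model and derives the capacity region. Section 3 treats the retrieval dynamics under the new rule. We then compare threshold laws and binary networks, and finally consider synaptic dilution.

## 2. Theory of the Capacity Region

### 2.1 Model

A state is a vector $W\in\mathbb C^N$ with $|W_i|\in\{0,1\}$. Its activity is $A(W)=\|W\|^2/N$. The dynamics is
$$W_i(t+1)=\Theta\big(|h_i(t)|-\Phi(A(W(t)))\big)\frac{h_i(t)}{|h_i(t)|},\qquad h_i(t)=\sum_{j\ne i}C_{ij}W_j(t).\tag{1}$$
Here $\Theta$ is the indicator of $[0,\infty)$, and a neuron with zero field is silent. The *threshold law* $\Phi$ is deterministic, continuous on $[0,1]$ and positive on $(0,1)$. The basic model of [1,2] has $\Phi\equiv H$. The complex couplings $C_{ij}$ are arbitrary and need not be Hermitian.

There are $R$ classes of patterns. Class $l$ contains $P_l=\lfloor\alpha_lN\rfloor$ patterns. Each of their entries $\xi_i^\mu$ is $0$ with probability $1-a_l$ and is otherwise uniform on the unit circle. All entries are independent. A pattern index on a class parameter, as in $a_\mu$, refers to the class of that pattern. We put
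$$H_l=\Phi(a_l),\qquad L_l=\ln(1/a_l),\qquad \mathcal E_l=\alpha_la_lL_l,\qquad \mathcal E=\sum_l\mathcal E_l .$$
To leading order, $\mathcal E$ is the entropy of the firing sets in nats per synapse. The capacity is governed by
$$s^2=\sum_l\alpha_lH_l^2,\qquad \Gamma=s^2\max_l\frac{a_l\ln\alpha_l}{H_l^2}\ \ge\ \sum_l\alpha_la_l\ln\alpha_l .\tag{2}$$

We call $C$ *exact* if every pattern is a fixed point of (1). We call it *$\epsilon$-faithful* if, for every $\mu$, one update from $\xi^\mu$ changes the amplitudes of at most $\epsilon a_\mu N$ neurons. The second criterion tolerates errors and ignores the output phases. We do not use the mere existence of a fixed point near each pattern as a criterion, because the couplings $C_{ij}=-2H$ fix every state with $\sum_jW_j=0$.

All parameters are fixed while $N\to\infty$, and $o(\cdot)$ and $O(\cdot)$ refer to this limit. The *sparse limit* $\max_la_l\to0$ is taken afterwards, and $\sim$ refers to it. An event has *high probability* if its probability tends to one. It has *overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/N$.

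We often use that a sum of $O(N)$ independent variables, with bounded moments of each order, is within $o(N)$ of its mean w.o.p. In particular, $\Phi(A(\xi^\mu))=H_\mu+o(1)$ for all $\mu$ w.o.p. The letter $g$ denotes a standard complex Gaussian variable, so that $\mathbb P(|g|>r)=e^{-r^2}$.

### 2.2 Reduction to One Neuron

Fix a neuron $i$, and let $n=N-1$ be its number of inputs. Let $x^\mu\in\mathbb C^n$ be the restriction of $\xi^\mu$ to these inputs. A row $w$ of $C$ produces the field $w\cdot x^\mu=\sum_jw_jx_j^\mu$.

We condition on the values $\xi_i^\mu$, which are independent of the inputs. They divide class $l$ into the set $F_l$ of patterns in which $i$ fires and the set $Q_l$ in which it is silent. W.o.p.,
$$|F_l|=(a_l\alpha_l+o(1))n,\qquad |Q_l|=((1-a_l)\alpha_l+o(1))n .$$
Put $F=\bigcup_lF_l$, $Q=\bigcup_lQ_l$ and $\beta=\sum_la_l\alpha_l$. Let $Y$ be the matrix with rows $x^\mu/\sqrt{a_\mu}$, and let $Y_F$ consist of its rows in $F$.

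We need three published facts.

**(F1)** A $(\beta+o(1))n\times n$ matrix with independent, uniformly bounded, centred entries of unit variance has norm at most $(1+\sqrt\beta+t)\sqrt n$ w.o.p., for each $t>0$ [10, Theorem 5.9]. Hence $\|Y_F\|\le(1+2\sqrt\beta)\sqrt n$ w.o.p.

**(F2)** For independent symmetric variables $X_j$ and numbers $t_j\in[0,1]$, we have $\mathbb P(|\sum t_jX_j|>t)\le2\,\mathbb P(|\sum X_j|>t)$ [11, Theorem 4.4].

**(F3)** Take $m\ge p$ independent copies of a random vector $x\in\mathbb C^p$, and fix $t,u>0$. Let $\pi(w)=\mathbb P(|w\cdot x|>t)$, and let $\hat\pi(w)$ be the corresponding empirical frequency. Except with probability $8(16em/p)^{2p}e^{-mu/4}$, all $w$ satisfy
$$\pi(w)\le2\hat\pi(w)+u,\qquad \hat\pi(w)\le2\pi(w)+u .$$
This is the relative Vapnik–Chervonenkis inequality [12, Theorem 5.1], combined with Warren's bound for the signs of $2m$ quadratic polynomials in $2p$ real variables [13].

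### 2.3 Upper Bound for Arbitrary Couplings

The firing patterns force $w$ to be long, whereas the silent patterns force it to be short. The difficulty is that a few strong synapses can make the field far from Gaussian. The following lemma controls them.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $p>0$ with the following property. If $x$ is a random pattern of activity $a\le p$ and $\mathbb P(|w\cdot x|>1)\le p$, then $a\sum_j\min(|w_j|^2,1)\le\eta$.*

*Proof.* Take an integer $m>8/\eta$, and put $v=\eta/(2m)$ and $p=\frac14(v/32)^m$. Suppose that the conclusion fails. Reduce every modulus $|w_j|>1$ to $1$. Since $a\le v$, we can find $m$ disjoint groups $G$ of indices with $v_G=a\sum_{j\in G}|w_j|^2\in[v,2v]$.

The variables $X_G=\operatorname{Re}\sum_{j\in G}w_jx_j$ are independent and symmetric, with
$$\mathbb EX_G^2=v_G/2,\qquad \mathbb EX_G^4\le\tfrac34v_G^2+\tfrac12v_G\le v_G .$$
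The Paley–Zygmund inequality gives $\mathbb P(X_G>\sqrt v/2)\ge v/32$. Since $m\sqrt v/2>1$, their sum exceeds $1$ with probability at least $4p$. By (F2), the original $w$ has $\mathbb P(|w\cdot x|>1)\ge2p$, a contradiction. ∎

Now fix $R$ and $\delta\in(0,1)$. We choose $\gamma$ small in terms of $\delta$, and then $\rho$ small in terms of $\gamma$ and $R$. Assume that $a_l\le\rho$ and $\alpha_l\ge1/\rho$ for all $l$, and that $\Gamma\ge1+\delta$. We show that a $\rho$-faithful matrix is unlikely to exist.

*Reducing the loads.* Discarding patterns preserves faithfulness. Lower the loads continuously towards $\rho^{-1/2}$, stopping if $\Gamma$ reaches $1+\delta$. We then still have $\Gamma\ge1+\delta$ and $\alpha_l\ge\rho^{-1/2}$. By (2), we also have
$$\beta\le\max\big(R\sqrt\rho,\ 4/\ln(1/\rho)\big)\le\gamma^2 .$$
In particular, $a_l\le1/\alpha_l$.

Call $w$ *admissible* for neuron $i$ if, for each $l$,
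$$|w\cdot x^\mu|\ge(1-\gamma)H_l\ \ \text{on }F_l,\qquad |w\cdot x^\mu|\le(1+\gamma)H_l\ \ \text{on }Q_l,$$
with at most $2R\rho a_lP_l$ exceptions. A $\rho$-faithful matrix makes at most $\rho a_lNP_l$ errors on class $l$. Hence at least half of its rows are admissible. By Markov's inequality, it suffices to show that a given neuron has an admissible vector with probability $o(1)$. Each estimate below holds with high probability for all admissible $w$ simultaneously.

*Silent patterns.* Let $\mathbb P_l$ refer to a fresh input $x$ of activity $a_l$. Apply (F3) to $Q_l$ with $u=10(\ln\alpha_l)/\alpha_l$. The exceptional probability is at most $8(44\alpha_l)^{2n}\alpha_l^{-2.25n}=o(1)$. We obtain
$$\mathbb P_l\big(|w\cdot x|>(1+\gamma)H_l\big)\le11\,\frac{\ln\alpha_l}{\alpha_l}.\tag{3}$$
Lemma 1, applied to $w/(2H_l)$ with $\eta=\gamma^3/4$, then gives
$$a_l\sum_j\min(|w_j|^2,H_l^2)\le\gamma^3H_l^2 .\tag{4}$$

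Write $w=w'+w''$, where $w''$ contains the coordinates of modulus greater than $n^{-1/4}$. By (4), there are $O(\sqrt n)$ such coordinates. Use a union bound for those exceeding $H_l$ and Chebyshev's inequality for the others. Then (4) yields
$$\mathbb P_l(|w''\cdot x|>\gamma H_l)\le\gamma .$$

*Firing patterns.* Apply (F3) to $F_l$ with $u=\gamma$, on each of the $e^{o(n)}$ sets of $\lceil n^{2/3}\rceil$ coordinates. It shows that $|w''\cdot x^\mu|>\gamma H_l$ on at most a fraction $3\gamma$ of $F_l$. Therefore $|w'\cdot x^\mu|\ge(1-2\gamma)H_l$ for at least $(1-4\gamma)a_l\alpha_ln$ patterns in $F_l$. Summing over the classes gives
$$\|Y_Fw'\|^2\ge(1-4\gamma)(1-2\gamma)^2s^2n .$$
By (F1), it follows that
$$\|w'\|^2\ge(1-12\gamma)s^2 .\tag{5}$$

*Comparison.* We have $\|w'\|_\infty\le n^{-1/4}$. By (5) and Lindeberg's theorem, the law of $w'\cdot x/(\sqrt{a_l}\|w'\|)$ under $\mathbb P_l$ tends to that of $g$, uniformly in $w'$. Combining this with (F2), (3) and (5), we find
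$$\exp\Big(-\frac{(1+\gamma)^2H_l^2}{(1-12\gamma)a_ls^2}\Big)\le22\,\frac{\ln\alpha_l}{\alpha_l}+o(1)\le\alpha_l^{-(1-\gamma)}$$
for every $l$. Thus $\Gamma\le(1+\gamma)^2/[(1-\gamma)(1-12\gamma)]<1+\delta$, which is a contradiction. We have proved the following.

**Theorem 1.** *For every $R$ and $\delta\in(0,1)$ there is $\rho>0$ such that the following holds for every threshold law. If $a_l\le\rho$ and $\alpha_l\ge1/\rho$ for all $l$, and $\Gamma\ge1+\delta$, then with high probability no coupling matrix is $\rho$-faithful.*

### 2.4 Exact Equilibrium States

We next construct exact couplings by showing that the errors of a Hebbian row can be repaired. A repair of Hebbian weights is also used for linear associative memories in [14]. Our argument combines duality with Mendelson's small-ball method [15].

Fix $\gamma\in(0,1/2)$ and put
$$\omega^2=\sum_l\alpha_l\Big[a_l+\exp\Big(-\frac{(1-2\gamma)^2H_l^2}{a_ls^2}\Big)\Big].\tag{6}$$
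We assume only that $\omega$ is small in terms of $\gamma$.

Rescale $C$ and $\Phi$ so that $s=1$. Put $\kappa_\mu=H_\mu/\sqrt{a_\mu}$ and $r_\mu=(1-2\gamma)\kappa_\mu$. For $\mu\in F$ put $b_\mu=\kappa_\mu\xi_i^\mu$, so that $\|b\|^2=(1+o(1))n$. We seek $w$ such that
$$(Yw)_\mu=b_\mu\ \ (\mu\in F),\qquad |(Yw)_\mu|\le(1-\gamma)\kappa_\mu\ \ (\mu\in Q).\tag{7}$$
The row $(1+\gamma)w$ then updates neuron $i$ correctly in every pattern. If (7) is solvable w.o.p., a union bound over the neurons gives an exact matrix.

*The Hebbian row.* Let $w^0=Y_F^*b/n$. Its coordinates are independent. By Hoeffding's inequality, w.o.p.
$$\|w^0\|^2=1+o(1),\qquad\|w^0\|_\infty\le n^{-1/3},\qquad\|Yw^0\|_\infty\le n^{1/4}.$$
For the last bound, note that the term of $w^0$ due to pattern $\mu$ contributes $O(1)$ to $(Yw^0)_\mu$, and the other terms are independent of row $\mu$.

Define the residuals by
$$e_\mu=|(Yw^0)_\mu-b_\mu|\ \ (\mu\in F),\qquad e_\mu=\big(|(Yw^0)_\mu|-r_\mu\big)_+\ \ (\mu\in Q).$$
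Since $\sqrt\beta\le\omega\le1$, fact (F1) gives
$$\sum_{\mu\in F}e_\mu^2=\|Y_Fw^0\|^2-2n\|w^0\|^2+\|b\|^2\le(8\omega+o(1))n .$$
Given $w^0$, the fields $(Yw^0)_\mu$ on $Q$ are independent, have bounded moments, and tend in law to $g$. Moreover,
$$\mathbb E(|g|-r)_+^2\le\mathbb E(|g|^2-r^2)_+=e^{-r^2}.$$
Hence $\sum_Qe_\mu^2\le(\omega^2+o(1))n$. Altogether, w.o.p.
$$\|e\|\le4\sqrt{\omega n},\qquad\|e\|_\infty=O(n^{1/4}).\tag{8}$$

*Duality.* Suppose that (7) has no solution. The vectors allowed by (7) form a compact convex set disjoint from the range of $Y$. Separating the two gives a unit vector $z$ with
$$z^*Y=0,\qquad \operatorname{Re}z_F^*b>(1-\gamma)\|z\|_\kappa,\qquad\text{where }\ \|z\|_\kappa=\sum_{\mu\in Q}\kappa_\mu|z_\mu| .$$
On the other hand, $z^*Yw^0=0$ implies $\operatorname{Re}z_F^*b\le(1-2\gamma)\|z\|_\kappa+\sum_\mu e_\mu|z_\mu|$. Therefore $\gamma\|z\|_\kappa\le\sum_\mu e_\mu|z_\mu|$.

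Let $a_*=\min_la_l$, and let $z'$ retain the coordinates of $z$ of modulus at most $a_*$. Then $\|z-z'\|_1\le1/a_*$. By (8), one of the finitely many numbers $\sigma=2^j\sqrt{a_*}\le1$, $j\ge0$, satisfies
$$\sigma\le\max(\|z'\|,\sqrt{a_*})<2\sigma,\qquad\|z\|_\kappa\le9\sigma\sqrt{\omega n}/\gamma .\tag{9}$$
Let $\mathcal Z_\sigma$ be the set of unit vectors satisfying (9). This set does not depend on $Y$. It remains to show that w.o.p. it contains no $z$ with $z^*Y=0$.

*Excluding the dual vector.* Let $y_1,\dots,y_n$ be the columns of $Y$, which are independent and identically distributed. For any $z$, the variable $X_z=\operatorname{Re}z^*y_1$ satisfies
$$\mathbb EX_z^2=\tfrac12\|z\|^2,\qquad\mathbb EX_z^4\le\tfrac34\|z\|^4+\tfrac38\sum_\mu|z_\mu|^4/a_\mu .$$
The inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ gives $\mathbb E|X_z|\ge\sqrt{a_*}/3$ for unit $z$. If $\|z'\|\ge\sqrt{a_*}$, the same inequality and Jensen's inequality give $\mathbb E|X_z|\ge\mathbb E|X_{z'}|\ge\|z'\|/3$. Thus $\mathbb E|X_z|\ge\sigma/3$ on $\mathcal Z_\sigma$. With $\psi(t)=\min(|t|,6/\sigma)$, it follows that $\mathbb E\psi(X_z)\ge\sigma/4$.

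Put
$$D=\sup_{z\in\mathcal Z_\sigma}\sum_{j=1}^n\big[\mathbb E\psi(X_z)-\psi(\operatorname{Re}z^*y_j)\big].$$
A vector in $\mathcal Z_\sigma$ with $z^*Y=0$ would force $D\ge\sigma n/4$. Symmetrization and the contraction inequality for the 1-Lipschitz function $\psi$ [11, Section 4.5] give
$$\mathbb ED\le2\sqrt n\ \mathbb E\sup_{z\in\mathcal Z_\sigma}\operatorname{Re}z^*G,\qquad G=n^{-1/2}\sum_j\pm y_j,$$
with independent random signs.

Let $f_\mu=|G_\mu|$ on $F$ and $f_\mu=(|G_\mu|-r_\mu)_+$ on $Q$. As before, $\mathbb E\|f\|^2\le(\omega^2+o(1))n$, while $\mathbb E\|f\|_\infty=O(\sqrt{\ln n})$. On $\mathcal Z_\sigma$ we have
$$\operatorname{Re}z^*G\le\|z\|_\kappa+2\sigma\|f\|+\|f\|_\infty/a_* .$$
Hence $\mathbb ED\le2\sigma n(9\sqrt\omega/\gamma+2\omega+o(1))\le\sigma n/8$ for small $\omega$. Changing one column changes $D$ by at most $6/\sigma$. The bounded differences inequality therefore gives $D<\sigma n/4$ w.o.p., and (7) is solvable.

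Finally, suppose that all $\alpha_l\ge1/\rho$ and that $\Gamma\le1-\delta$. With $\gamma=\delta/8$, equations (2) and (6) give $\omega^2\le1/\ln(1/\rho)+R\rho^{\delta/2}$. We thus obtain the counterpart of Theorem 1.

**Theorem 2.** *For every $\gamma\in(0,1/2)$ there is $\omega_0>0$ such that an exact coupling matrix exists with high probability whenever $\omega\le\omega_0$. In particular, for every $R$ and $\delta\in(0,1)$ there is $\rho>0$ such that this holds for every threshold law when all $\alpha_l\ge1/\rho$ and $\Gamma\le1-\delta$.*

The two storage criteria therefore have the same asymptotic boundary $\Gamma=1$. To leading order, reproducing every phase exactly costs no capacity.

## 3. Hebbian Retrieval with a Dynamically Adjusted Threshold

Theorem 2 provides neither a local learning rule nor basins of attraction. We now consider the weighted Hebb rule
$$C_{ij}=\sum_\nu\frac{\lambda_\nu}{a_\nu N}\,\xi_i^\nu\bar\xi_j^\nu\qquad(i\ne j),\tag{10}$$
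where $\lambda_\nu>0$ depends only on the class. The rule of [2] has $\lambda_\nu=1$. Unequal weights were used earlier to model forgetting [16].

Fix a target pattern $\mu$. Let $Z$ be the part of (10) due to the patterns $\nu\ne\mu$, with zero diagonal.

### 3.1 Crosstalk Noise

For later use we treat binary patterns at the same time. Let $\zeta_i^\nu=\xi_i^\nu$ in the oscillator case and $\zeta_i^\nu=|\xi_i^\nu|-a_\nu$ in the binary case. In both cases, for $i\ne j$, put
$$Z_{ij}=\sum_{\nu\ne\mu}c_\nu\zeta_i^\nu\bar\zeta_j^\nu,\qquad c_\nu=\frac{\lambda_\nu}{N\,\mathbb E|\zeta_i^\nu|^2},\qquad\Delta^2=\sum_l\alpha_l\lambda_l^2 .$$

**Lemma 2.** *Let $x$ be a state whose activity $A$ is bounded away from zero, and let $I$ be a set of neurons, with $(x,I)$ independent of the patterns $\nu\ne\mu$. For every bounded, almost everywhere continuous function $\chi$, w.o.p.*
$$\sum_{i\in I}\chi\big((Zx)_i/\sqrt A\big)=|I|\,\mathbb E\chi(\Delta g)+o(N).$$
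*In the binary case, $g$ is replaced by a standard real Gaussian variable.*

*Proof.* Divide the neurons into blocks $B$ of size between $\sqrt N$ and $2\sqrt N$. For $i\in B$,
$$(Zx)_i=\sum_{\nu\ne\mu}c_\nu\zeta_i^\nu U^\nu+\sum_{\nu\ne\mu}c_\nu\zeta_i^\nu\sum_{j\in B\setminus\{i\}}\bar\zeta_j^\nu x_j,\qquad U^\nu=\sum_{j\notin B}\bar\zeta_j^\nu x_j .$$
Apply Hoeffding's inequality first to the inner sums and then to the sum over $\nu$. It shows that the second term is $O(N^{-1/4}\ln^2N)$ w.o.p. Also w.o.p.,
$$\max_\nu|U^\nu|\le\sqrt N\ln N,\qquad\sum_{\nu\ne\mu} c_\nu^2\,\mathbb E|\zeta_i^\nu|^2\,|U^\nu|^2=A\Delta^2+o(1).$$
Given the $U^\nu$, the first terms are independent for $i\in B$. By Lindeberg's theorem, their law approaches that of $\sqrt A\Delta g$. Hoeffding's inequality within each block proves the claim for Lipschitz $\chi$. The general case follows by approximation from above and below. ∎

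For a cue of class $l$, the noise thus has variance $a_l\Delta^2$. Keeping the false firing rate below $a_l$ requires a threshold of about $\Delta\sqrt{a_lL_l}$, and the signal $\lambda_l$ must exceed it. This suggests the choice
$$\lambda_l=\sqrt{a_l\ln(1/a_l)},\qquad\Phi(A)=\theta\sqrt{A\ln(1/A)},\tag{11}$$
for which $\Delta^2=\mathcal E$. Each pattern is weighted by the square root of its entropy. Up to a constant factor, $\Phi$ is the self-controlled threshold of [9,2], with the pattern activity replaced by the current activity. The network need not be told which class it is recalling. We use (11) in the rest of this section.

### 3.2 Noise Caused by Retrieval Errors

After one update the state depends on all patterns, and Lemma 2 no longer applies. Following the approach of [17,18] to the Hopfield model, we bound the effect of all small errors simultaneously. The bound must be uniform in the ratios of the activities.

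Write $\xi,a,L,\lambda$ for the quantities of the target, and $S$ for its firing set. We condition on $\xi$, with $|S|=(a+o(1))N$. Put $k=\epsilon aN$. Let $\mathcal K$ be the set of vectors $u$ with $\|u\|_\infty\le1$, $\|u\|^2\le k$, and at most $k$ nonzero coordinates outside $S$.

**Lemma 3.** *Let $\mathcal E\le1$ and $\eta\in(0,1)$. Suppose that $\epsilon$ is small in terms of $\eta$, and that all $a_l$ are small in terms of $\epsilon$ and $\eta$. Then w.o.p. $|u^*Zv|\le\eta\lambda k$ for all $u,v\in\mathcal K$.*

*Proof.* We work on the event that every pattern $\nu$ has at most $2a_\nu N$ firing neurons, which holds w.o.p. Fix $u,v\in\mathcal K$ and put $\tau=12L/(\eta\lambda)$. We estimate the factor that one pattern $\nu$ contributes to the expectation of $\exp(\tau\operatorname{Re}u^*Zv)$ on this event.

We decouple as in [19]. For a uniformly random set $I$ of neurons, put
$$X=\sum_{i\in I}\bar u_i\xi_i^\nu,\qquad U=\sum_{j\notin I}\bar\xi_j^\nu v_j,\qquad b=\frac{4\tau\lambda_\nu}{a_\nu N}.$$
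The contribution of $\nu$ to $\tau u^*Zv$ is the average of $bXU$ over $I$. The support of $v$ has size at most $2aN$, so
$$|U|\le U_0:=2N\min(\sqrt\epsilon\,a,\ a_\nu).$$
By Jensen's inequality, it suffices to bound $\mathbb E[\mathbf 1_{|U|\le U_0}e^{b\operatorname{Re}XU}]$ for fixed $I$. The variables $X$ and $U$ are then independent. Using $e^t\le1+t+t^2e^{|t|}$ on each summand of $X$, we get
$$\mathbb E_Xe^{b\operatorname{Re}XU}\le e^{\Psi},\qquad\Psi=a_\nu kb^2|U|^2e^{b|U|}.$$

Let $r=a_\nu/a$. For $r\ge1$ we have $\lambda_\nu/\lambda\le r^{1/2}$. For $r\le1$ and $L\ge2$ we have $L_\nu/L\le r^{-1/2}$, and hence $\lambda_\nu/\lambda\le r^{1/4}$. In both cases, for small $\epsilon$,
$$bU_0=\frac{96L}{\eta}\frac{\lambda_\nu}{\lambda}\min\Big(\frac{\sqrt\epsilon}{r},1\Big)\le\frac{96\,\epsilon^{1/8}L}{\eta}\le\frac L4,\qquad q_\nu:=a_\nu kb=\frac{48\,\epsilon\lambda\lambda_\nu}{\eta}\le\sqrt{aL}.$$
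When $|U|\le U_0$, these bounds give both $\Psi\le a^{3/4}L|U|^2/(a_\nu k)$ and $\Psi\le a^{1/4}L^{3/2}|U|$. For small $a$, therefore,
$$\Psi\le V/40,\qquad V=\min\big(|U|^2/(a_\nu k),\ |U|\big).$$

Bernstein's inequality gives $\mathbb P(V\ge t)\le4e^{-t/5}$, so $\mathbb Ee^{V/10}\le5$. For large $N$ we have $\mathbb E|U|^4\le3(a_\nu k)^2$. Since $b\sqrt k\to0$, we also have $\mathbb Ee^{4b|U|}=1+o(1)$. Using $e^\Psi\le1+\Psi e^\Psi$ and Hölder's inequality with exponents $2,4,4$, we obtain
$$\mathbb E\big[\mathbf 1_{|U|\le U_0}e^\Psi\big]\le1+q_\nu^2\,\mathbb E\Big[\frac{|U|^2}{a_\nu k}\,e^{b|U|}\,e^{V/40}\Big]\le1+3q_\nu^2 .$$
Moreover, $3\sum_\nu q_\nu^2\le3\cdot48^2\epsilon\eta^{-2}\mathcal E\,kL\le kL$. Multiplying over $\nu$ shows that, on our event, $\operatorname{Re}u^*Zv>\eta\lambda k/2$ has probability at most $e^{-5kL}$.

For each set $J\subset S^c$ of size $\lfloor k\rfloor$, the vectors of $\mathcal K$ supported on $S\cup J$ form a symmetric convex body of real dimension at most $4aN$. It has a $1/4$-net in its own norm with at most $9^{4aN}$ points. For small $a$, the union of these nets has at most
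$$(e/(\epsilon a))^k\,9^{4aN}\le e^{2kL}$$
points. The supremum of $|u^*Zv|$ over $\mathcal K$ is at most twice the maximum of $\operatorname{Re}u^*Zv$ over pairs of net points. A union bound completes the proof. ∎

### 3.3 Non-equilibrium State

Fix $d>0$ and assume that $\sqrt{\mathcal E}+4d\le\theta\le1-4d$. Put $\eta=d^2/30$. Take $\epsilon$ small in terms of $d$, and then all $a_l$ small. We show that one update sends each of the following states $x$ into the set
$$\mathcal B=\{W:\ \min_\varphi\|W-e^{i\varphi}\xi\|^2\le k\}.$$

- **(a)** A nonzero cue that does not depend on the other patterns and satisfies $|\xi^*x|\ge(\theta+4d)\|\xi\|\|x\|$.
- **(b)** Any state in $\mathcal B$. By rotational symmetry we may assume that $\|x-\xi\|^2\le k$.

Write $x=x^0+v$, with $x^0=x$ in case (a) and $x^0=\xi$ in case (b). In both cases $v/2\in\mathcal K$. Put $A=A(x^0)$ and $\Lambda=\sqrt{AL}$. The local field separates as
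$$\frac{h_i}{\Lambda}=m\xi_i+p_i+p_i'+o(1),\qquad m=\frac{\xi^*x}{N\sqrt{aA}},\quad p=\frac{Zx^0}{\Lambda},\quad p'=\frac{Zv}{\Lambda}.$$

In case (a), the inequality $|\xi^*x|\le\min(\|\xi\|^2,\|x\|^2)$ implies $\theta^2\le A/a\le\theta^{-2}$ for large $N$. In case (b), we have $|m|\ge1-\sqrt\epsilon-o(1)$ and $|A(x)-A|\le\epsilon a$. In both cases, therefore,
$$|m|\ge\theta+3d,\qquad|\Phi(A(x))/\Lambda-\theta|\le d/2 .$$

Let $x^+$ be the updated state. Put $\varphi=\arg m$ and $\chi(z)=\min(1,|z|^2)$. A neuron outside $S$ is silent if $|p_i|\le\theta-2d$ and $|p_i'|\le d$. A neuron in $S$ fires if $|p_i|,|p_i'|\le d$, and its error $|x_i^+-e^{i\varphi}\xi_i|$ is then at most $2(|p_i|+|p_i'|)/|m|+o(1)$. The error never exceeds $2$. Consequently,
$$\begin{aligned}\|x^+-e^{i\varphi}\xi\|^2\le{}&\frac4{d^2}\sum_{i\in S}\chi(p_i)+\#\{i\notin S:|p_i|>\theta-2d\}\\&+\frac4{d^2}\sum_{i\in S}\chi(p_i')+\#\{i\notin S:|p_i'|>d\}+o(N).\end{aligned}\tag{12}$$

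By Lemma 2, the $p_i$ are empirically distributed as $\sqrt{\mathcal E/L}\,g$. Since $(\theta-2d)^2/\mathcal E\ge1+2d$, the first line on the right of (12) is w.o.p. at most
$$\big(4/(d^2L)+a^{2d}\big)aN+o(N)\le k/4 .$$

In case (a), $p'=0$. In case (b), Lemma 3 gives $|u^*p'|\le3\eta k$ for all $u\in\mathcal K$. For $J\subset S^c$ with $|J|\le k$, put $u_i=p_i'/\max(1,|p_i'|)$ on $S\cup J$ and $u_i=0$ elsewhere. Then
$$\sum_{i\in S\cup J}\chi(p_i')=\|u\|^2\le u^*p' .$$
If $\|u\|^2>k$, the vector $\sqrt k\,u/\|u\|\in\mathcal K$ would violate the bound from Lemma 3. Hence $u\in\mathcal K$, and the sum is at most $3\eta k=d^2k/10$. Choosing $J$ among the neurons with $|p_i'|>d$ shows that at most $k/10$ of them lie outside $S$.

The second line of (12) is thus at most $k/2+o(N)$, and $x^+\in\mathcal B$. In case (b) this holds on a single event for all $x\in\mathcal B$, so it can be iterated indefinitely. A union bound over the targets gives the following.

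**Theorem 3.** *For every $d>0$ and every sufficiently small $\epsilon>0$ there is $\rho>0$ with the following property. Use the rule (10), (11), with all $a_l\le\rho$ and $\sqrt{\mathcal E}+4d\le\theta\le1-4d$. For each $\mu$, take a nonzero cue $W(0)$ that depends only on $\xi^\mu$ and on independent randomness, and that satisfies*
$$|\xi^{\mu*}W(0)|\ge(\theta+4d)\,\|\xi^\mu\|\,\|W(0)\| .$$
*Then with high probability, for all $\mu$ and all $t\ge1$,*
$$\min_\varphi\|W(t)-e^{i\varphi}\xi^\mu\|^2\le\epsilon a_\mu N .\tag{13}$$
*The same holds for every initial state that satisfies (13). The constant $\rho$ does not depend on the number of classes or on the ratios of their activities.*

In the sparse limit, this rule is therefore $\epsilon$-faithful at every fixed $\mathcal E<1$.

For fixed $R$, no choice of couplings and threshold law does better. Indeed, suppose that $\mathcal E\ge1+\delta$, and discard the classes with $\mathcal E_l<\delta/(2R)$. For the remaining classes, $\liminf(\ln\alpha_l)/L_l\ge1$ in the sparse limit. Then (2) gives $\Gamma\ge1+\delta/3$, and Theorem 1 applies.

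## 4. The Cost of Mixing Different Firing Rates

### 4.1 Fixed Threshold

For $\Phi\equiv H$ and total load $\alpha=\sum_l\alpha_l$, equation (2) becomes
$$\Gamma=\alpha\max_l\,(a_l\ln\alpha_l).$$
If the proportions $\alpha_l/\alpha$ are fixed and positive, the optimal capacity in the sparse limit is
$$\alpha\sim\frac1{a_{\max}\ln(1/a_{\max})}.\tag{14}$$

Compare this with the rule of [2], with $H<1$. By Lemma 2, the fraction of neurons that err in one update from a pattern of class $l$ is at most
$$e^{-H^2/(\alpha a_l)}+a_le^{-(1-H)^2/(\alpha a_l)}+o(1).$$
That rule is therefore $\epsilon$-faithful in the sparse limit at any fixed fraction below $H^2$ of the load (14). As $H$ approaches $1$, it reaches the optimum. The additive law found in [2] is thus a limit of the fixed threshold itself.

A very small minority of dense patterns already has a strong effect. Take two classes, with $a_1\ll a_2\to0$.

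- If $\alpha_2\to0$, Theorem 2 stores both classes at any fixed fraction below one of the load $\alpha_1=1/(a_1L_1)$, because class 2 contributes at most $2\alpha_2$ to (6).
- If $\alpha_2$ exceeds a large absolute constant, Theorem 1 forces $\alpha_1<2/(a_2\ln\alpha_2)$ whenever $\alpha_1$ is also large, however small $a_1$ is.

In the second case the capacity no longer diverges as $a_1\to0$ with $a_2$ held fixed.

### 4.2 Other Threshold Laws

Equality holds in (2) exactly when $H_l^2$ is proportional to $a_l\ln\alpha_l$. If the entropies $\mathcal E_l>0$ are held fixed in the sparse limit, then $\ln\alpha_l\sim L_l$ and
$$\Gamma\sim\frac{\sum_l\mathcal E_l\,t_l}{\min_lt_l},\qquad t_l=\frac{H_l^2}{a_lL_l}.\tag{15}$$
Approaching $\mathcal E=1$ therefore requires the threshold to be asymptotically proportional to $\sqrt{a\ln(1/a)}$ on the stored levels.

For example, let $\mathcal E_1=\mathcal E_2$ and $a_2=ra_1$, with $r>1$ fixed. A constant threshold has $t_1/t_2\sim r$. The linear threshold of [5] has $t_2/t_1\sim r$. For either law, the largest entropy that any couplings can store is
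$$\mathcal E_c=\frac{2}{1+r}.\tag{16}$$
The rule (10), (11) stores $(1+r)/2$ times as many patterns, a factor that is unbounded in $r$.

### 4.3 Comparison with Binary Networks

Consider neurons with states in $\{0,1\}$, a fixed threshold, and the update $x_i\mapsto\Theta(\sum_{j\ne i}J_{ij}x_j-H)$. We store the firing sets $|\xi^\mu|$ of two classes with $a_1<a_2$ and fixed $\mathcal E<1/2$.

Choose $\theta$ with $2\mathcal E<\theta^2<1$, and take $\lambda_l$ from (11). Define $H$ and $K$ by
$$H+Ka_l=\theta\lambda_l\qquad(l=1,2).$$
For small activities both are positive, since $\lambda_1<\lambda_2$ and $\lambda_1/a_1>\lambda_2/a_2$. We use a weighted form of the covariance rule [3], with uniform inhibition:
$$J_{ij}=\sum_\nu\frac{\lambda_\nu(|\xi_i^\nu|-a_\nu)(|\xi_j^\nu|-a_\nu)}{a_\nu(1-a_\nu)N}-\frac KN .$$

In a pattern $\mu$ of class $l$, the field minus the threshold is
$$\lambda_l(|\xi_i^\mu|-a_l-\theta)+(Z|\xi^\mu|)_i+o(1).$$
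By Lemma 2, the fraction of neurons that err is w.o.p. at most
$$a_l^{\theta^2/(2\mathcal E)}+a_l^{1+(1-a_l-\theta)^2/(2\mathcal E)}+o(1).$$
For every $\epsilon>0$, this is below $\epsilon a_l$ in the sparse limit. Comparing with (16) gives the following.

**Corollary.** *Take two classes of equal entropy with a fixed ratio $a_2/a_1=r>3$. In the sparse limit, and under the criterion of faithfulness, a binary network with a fixed threshold stores at least $(1+r)/4$ times as many patterns as the oscillator network with a fixed threshold and optimal couplings.*

This comparison counts patterns and does not credit the oscillator network for their phases. The reason for the difference is simple. Uniform inhibition gives a binary neuron an input proportional to the activity, which shifts its effective threshold. In the oscillator network the corresponding input cancels, because the phases are uniformly distributed. The symmetry that lets the rule of [2] mix levels without subtracting a mean also deprives the neuron of this input.

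## 5. Dilution

Suppose that each synapse is retained with a fixed probability $c\in(0,1]$, independently of the patterns, and that the couplings are then optimized on the retained synapses. The dilution may be symmetric or asymmetric. W.o.p. every neuron has $n=(c+o(1))N$ inputs.

Sections 2.2–2.4 treat one neuron at a time and use the loads only through $P_l/n$. Hence Theorems 1 and 2 remain true with every $\alpha_l$ replaced by $\alpha_l/c$. For large loads $\ln(\alpha_l/c)\sim\ln\alpha_l$, so the boundary becomes $\Gamma\sim c$.

An almost linear dependence on $c$ was observed in [2] for the Hebb rule at one low activity level. For optimal couplings it is asymptotically exact, for every mixture and threshold law covered by Theorem 1.

## 6. Conclusion

We have studied the oscillator network with silent states when it stores a fixed number of activity levels. For small activities and large loads, we have proved the following:

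- The capacity region over all couplings has the boundary $\Gamma=1$. The boundary is the same for exact storage and for approximate reproduction of the firing sets in one update.
- With a fixed threshold and fixed proportions of the levels, the densest class determines the capacity. The rule of Nomura and Aoyagi is then asymptotically optimal as $H\to1$.
- For two classes of equal entropy whose activities differ by more than a factor of three, a binary network with a fixed threshold stores more patterns.

The loss disappears when the threshold follows the activity:

- Hebbian weights and a threshold that are both proportional to $\sqrt{a\ln(1/a)}$ give retrieval for all times, with small errors, up to one nat of firing-set entropy per synapse. No couplings and no threshold law of the form (1) exceed this value.

These results are asymptotic and give no numerical prediction at activities such as $a=0.1$. We have not determined the boundary when a class has a load of order one, nor the stability of the exact fixed points in Theorem 2. The upper bound also leaves open thresholds that depend on more than the activity, such as winners-take-all mechanisms.
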